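\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{times}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{value}}
\newcommand{\Sdet}{S_{\mathrm{det}}}
\newcommand{\Sunif}{S_{\mathrm{unif}}}
\newcommand{\Sbern}{S_{\mathrm{Bern}}}
\newcommand{\Speel}{S_{\mathrm{peel}}}

\title{A Short Analysis of Adaptive Weighted Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of choosing among $n$ items from one noisy observation of each. Bhaskara, Cutkosky, Kumar, and Purohit give, for every fixed benchmark, an admissible strategy that gains a variance term over the benchmark. We give a short, self-contained proof of this result, with the same strategies and the same bounds. The value bounds come from scanning the items in random order, and admissibility comes from a single test distribution that serves every outcome and every benchmark. The proof also closes a gap in the original derivation of one of the bounds.
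\end{abstract}

\section{Introduction}

Suppose that we must pick one of $n$ items of unknown quality, and that we already have a default lottery for doing so. We are then handed one unbiased measurement of each item. Can we use the measurements so that we never fall behind the default in expectation, and so that no other rule is uniformly better than ours? \citet{bckp} answer yes, and apply the answer to iterate selection in stochastic optimization. Their strategies take only a few lines to describe. Our purpose is to give an analysis that is about as short.

\subsection{Problem setup}
The measurements $y_1,\dots,y_n\in[0,1]$ are independent, with unknown means $x_1,\dots,x_n$. A strategy looks at $y$ and picks an item, possibly at random; its value is the expected mean of that item. A benchmark is a strategy that ignores $y$. We want a strategy that always has at least the value of a given benchmark, and that is admissible: any strategy with a larger value on one instance has a smaller value on another.

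\subsection{Contributions}
We prove the value and admissibility theorems of \citet[Theorems 5, 8, 9, and 10]{bckp} in full. No outside result is used.

\textbf{Value.}
We run their strategy $\Sbern$ for the uniform benchmark as a scan of the items in random order (Section~\ref{sec:value}). Conditioning on the first item gives one of the two value bounds, and exchanging two items gives the other. This replaces an inclusion--exclusion expansion, an integral kernel, an auxiliary monotonicity lemma, and two estimates of the kernel. One of those estimates is false (Section~\ref{sec:failure}).

\textbf{Admissibility.}
The original proof for a general benchmark orders the outcomes lexicographically by three statistics and then splits into two cases, each with its own distribution and one with three subcases. We attach an additive cost to each outcome and test a cheapest counterexample against one distribution (Section~\ref{sec:admiss}). No symmetrization or base case is needed.

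\textbf{Arbitrary benchmarks.}
The admissibility argument uses only the fact that certain weights are zero, a property that survives mixing. The results for the general strategy $\Speel$ therefore follow at once (Section~\ref{sec:peel}).

\section{Related work}

\paragraph{Adaptive weighted averaging.}
The problem, the strategies, the peeling decomposition, and the four theorems below are due to \citet{bckp}, whose proofs are the only ones we know. Our admissibility proof keeps three of their ideas: taking an extremal outcome at which two strategies differ, making one item rare and the others much rarer, and using the zero weights of $\Speel$. What we add there is the additive cost and a distribution that merges their cases.

\paragraph{Scanning in random order.}
Visiting items in random order until a coin lands heads is the permute-and-flip mechanism of \citet{ms} in differential privacy. The sequential proportional observation rule in the theory of imitation \citep{hs} is a close relative. \citet[Theorem 2]{ms} show that permute-and-flip is at least as good as picking an item with probability proportional to the bias of its coin. We observe that the second value bound is this same comparison, made conditionally on some coin landing heads. Our direct proof of it rests on the idea behind theirs, that better items are more likely to be reached.

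\paragraph{Statistical treatment choice.}
Replacing an observation in $[0,1]$ by a coin with that bias is a standard way to reduce to binary outcomes; see \citet{schlag} and \citet{stoye}. Those works study minimax regret, whereas the criterion here is dominance on every instance.

\section{Preliminaries}
Write $\Delta_n$ for the probability simplex. Throughout, $D$ is a product distribution on $[0,1]^n$, the outcome $y$ is drawn from $D$, and $x=\E[y]$. Put
\[
\mu(x)=\frac1n\sum_i x_i,\qquad
\sigma^2(x)=\frac1n\sum_i x_i^2-\mu(x)^2,\qquad
P(x)=\prod_i(1-x_i).
\]
We use the same notation for shorter vectors, and drop the argument when it is $x$. In the bounds below, a denominator vanishes only when the accompanying variance does, and such a term is read as zero.

\begin{definition}[Strategies and benchmarks]
A \emph{strategy} is a measurable map $S:[0,1]^n\to\Delta_n$, and $\val(S;D)=\E\langle S(y),x\rangle$. A \emph{benchmark} is a constant strategy. The uniform benchmark is denoted $\Sunif$.
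\end{definition}

\begin{definition}[Dominance and admissibility]
We write $S\succeq T$, and say that $S$ \emph{dominates} $T$, if $\val(S;D)\ge\val(T;D)$ for every $D$. The dominance is \emph{strict} if the inequality is strict for some $D$. We call $T$ \emph{admissible} if no strategy strictly dominates it.
\end{definition}

In particular, $T$ is admissible if $S\succeq T$ forces $S=T$. We will prove this stronger property.

\subsection{Failure of the pairwise estimate}\label{sec:failure}
The second value bound is derived in \citet{bckp} from their Lemma 4, which asserts that for $i\neq j$,
\[
\int_0^1\prod_{k\notin\{i,j\}}(1-tx_k)\,dt\ \ge\ \frac{1-P(x)}{\sum_k x_k}.
\]
For $x=(0,\frac12,1)$ and $\{i,j\}=\{1,2\}$, the left side is $\frac12$ and the right side is $\frac23$. The value bound itself is nevertheless correct, as Theorem~\ref{thm:value} shows.

\section{Warm up: Scanning two items}
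Let $n=2$. Look at a uniformly random item $i$, keep it with probability $y_i$, and otherwise take the other item. Averaged over $y$, item $i$ is kept with probability $x_i$, so the value is
\[
\tfrac12\bigl(x_1^2+(1-x_1)x_2\bigr)+\tfrac12\bigl(x_2^2+(1-x_2)x_1\bigr)
=\mu+\tfrac12(x_1-x_2)^2=\mu+2\sigma^2.
\]
For larger $n$, we replace ``take the other item'' by ``continue with the other items.''

\section{The strategy $\Sbern$ as a scan}

Given $y$, toss independent coins, where coin $i$ lands heads with probability $y_i$. Pick a uniformly random item among the heads, or among all items if there are no heads. The vector $\Sbern(y)$ is defined to be the distribution of the item picked.

By symmetry, the following \emph{scan} has the same distribution for every result of the tosses:
\begin{quote}
Visit the items in uniformly random order and pick the first whose coin shows heads. If there is none, pick the last item visited.
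\end{quote}

\subsection{Value}\label{sec:value}
When $y\sim D$, the coins are independent with biases $x_1,\dots,x_n$. Thus $\val(\Sbern;D)$ depends only on $x$, and we denote it by $v(x)$.

\begin{theorem}\label{thm:value}
For every product distribution $D$:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\val(\Sbern;D)\ge\mu(x)+\frac{n}{n-1}\,\sigma^2(x)$,
\item $\val(\Sbern;D)\ge\mu(x)+(1-P(x))\,\frac{\sigma^2(x)}{\mu(x)}$.
\end{enumerate}
In particular, $\Sbern$ strictly dominates $\Sunif$ when $n\ge2$.
\end{theorem}

\begin{proof}
(i) We use induction on $n$; for $n=1$ we have $v(x)=\mu$. Let $x_{-i}$ be $x$ with coordinate $i$ deleted. By induction, $v(x_{-i})\ge\mu(x_{-i})=\mu+\frac{\mu-x_i}{n-1}$. Conditioning on the first item visited gives
\begin{align*}
v(x)&=\frac1n\sum_i\bigl(x_i^2+(1-x_i)\,v(x_{-i})\bigr)\\
&\ge\frac1n\sum_i\bigl(x_i^2+(1-x_i)\mu\bigr)+\frac1n\sum_i\frac{(1-x_i)(\mu-x_i)}{n-1}
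=\mu+\sigma^2+\frac{\sigma^2}{n-1}.
\end{align*}

(ii) We may assume $x\ne0$. Let $r_i$ be the probability that the scan reaches item $i$, that is, the average over all orders of $\prod_{k\text{ before }i}(1-x_k)$. Item $i$ is the first head with probability $r_ix_i$, so
\[
\sum_i r_ix_i=1-P\qquad\text{and}\qquad v(x)=P\mu+\sum_i r_ix_i^2 .
\]
Exchanging $i$ and $j$ in an order turns the product for $i$ into the product for $j$, and the only change is that a factor $1-x_j$, if present, becomes $1-x_i$. Hence $x_i\ge x_j$ implies $r_i\ge r_j$. As in Chebyshev's sum inequality, it follows that
\[
\Bigl(\sum_i x_i\Bigr)\Bigl(\sum_i r_ix_i^2\Bigr)-\Bigl(\sum_i x_i^2\Bigr)\Bigl(\sum_i r_ix_i\Bigr)
=\sum_{i<j}x_ix_j(x_i-x_j)(r_i-r_j)\ge0 .
\]
Since $\sum_i x_i^2/\sum_i x_i=\mu+\sigma^2/\mu$, we get $v(x)\ge P\mu+(1-P)(\mu+\sigma^2/\mu)$, which is (ii).
\end{proof}

\subsection{Admissibility}\label{sec:admiss}

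Call a strategy $T$ \emph{ordered} if
\[
T(y)_j=0\quad\text{whenever $y_j=0$ and $y_k=1$ for some $k>j$.}
\]
Suppose that a competitor gives item $j$ less weight than $T$ does at some outcome. To make it pay, we make $j$ by far the best item: we occasionally raise coordinate $j$ to $1$, and we almost always erase the other coordinates. The costs below are chosen so that one erasure always saves more than the raise can add.

\begin{lemma}\label{lem:ordered}
If $T$ is ordered and $S\succeq T$, then $S=T$.
\end{lemma}

\begin{proof}
Give each outcome $y$ the cost $\sum_i c_i(y_i)$, where
\[
c_i(0)=0,\qquad c_i(1)=1/i,\qquad c_i(t)=2\quad\text{for }0<t<1 .
\]
Suppose that $\delta=T-S$ is not identically zero. There are finitely many possible costs, so there is a cheapest outcome $a$ with $\delta(a)\ne0$. The entries of $\delta(a)$ sum to zero, so we can fix $j$ with $\delta(a)_j>0$. Then
\begin{equation}\label{eq:cost}
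c_j(1)-c_j(a_j)<c_k(a_k)\qquad\text{whenever }a_k>0 .
\end{equation}
Indeed, the left side is positive only if $a_j=0$, when it equals $1/j$. As $T$ is ordered and $T(a)_j>0$, the right side is then either $2$ or $1/k$ with $k<j$.

For $0<\epsilon<1$, let $D$ draw the coordinates independently as follows:
\begin{itemize}[nosep]
\item $y_j=1$ with probability $\epsilon$, and otherwise $y_j=a_j$;
\item for $k\ne j$, $y_k=a_k$ with probability $\epsilon^2$, and otherwise $y_k=0$.
\end{itemize}
Let $A$ be the event that $y_k=a_k$ for all $k\neq j$. Outside $A$, some positive coordinate of $a$ has been erased, so $y$ is cheaper than $a$ by \eqref{eq:cost}, and therefore $\delta(y)=0$. Writing $b$ for $a$ with coordinate $j$ set to $1$, we obtain
\[
0\ \ge\ \val(T;D)-\val(S;D)\ =\ \Pr[A]\cdot\bigl\langle(1-\epsilon)\,\delta(a)+\epsilon\,\delta(b),\ x\bigr\rangle .
\]
Here $x_j\ge\epsilon$, while $0\le x_k\le\epsilon^2$ for $k\ne j$. Dividing by $x_j\Pr[A]>0$ and letting $\epsilon\to0$ gives $\delta(a)_j\le0$, a contradiction.
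\end{proof}

\begin{theorem}\label{thm:admiss}
The only strategy that dominates $\Sbern$ is $\Sbern$ itself. In particular, $\Sbern$ is admissible.
\end{theorem}

\begin{proof}
If $y_j=0$ and $y_k=1$, then coin $j$ shows tails and coin $k$ shows heads, so $j$ is not picked. Thus $\Sbern$ is ordered, and Lemma~\ref{lem:ordered} applies.
\end{proof}

\section{Arbitrary benchmarks}\label{sec:peel}

\subsection{Peeling}
We recall the construction of \citet{bckp}. Given a benchmark $\Sdet=(p_1,\dots,p_n)$, label the items so that $p_1\le\dots\le p_n$, and set $p_0=0$ and $w_k=(n-k+1)(p_k-p_{k-1})\ge0$. Telescoping gives
\[
p_j=\sum_{k\le j}\frac{w_k}{n-k+1},
\]
and summing over $j$ gives $\sum_k w_k=1$. So $\Sdet$ is the mixture, with weights $w_k$, of the uniform distributions on the sets $\{k,\dots,n\}$. Let $\Sbern^k$ be $\Sbern$ run on the items $k,\dots,n$ alone, and define
\[
\Speel=\sum_{k=1}^n w_k\,\Sbern^k .
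\]

\subsection{Value and admissibility}
Write $x_{\ge k}=(x_k,\dots,x_n)$.

\begin{theorem}\label{thm:peelvalue}
For every benchmark $\Sdet$ and every product distribution $D$:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\val(\Speel;D)\ge\val(\Sdet;D)+\sum_{k=1}^n w_k\,\frac{n-k+1}{n-k}\,\sigma^2(x_{\ge k})$,
\item $\val(\Speel;D)\ge\val(\Sdet;D)+\sum_{k=1}^n w_k\,\bigl(1-P(x_{\ge k})\bigr)\,\frac{\sigma^2(x_{\ge k})}{\mu(x_{\ge k})}$.
\end{enumerate}
In particular, $\Speel\succeq\Sdet$.
\end{theorem}

\begin{proof}
We have $\val(\Speel;D)-\val(\Sdet;D)=\sum_k w_k\bigl(v(x_{\ge k})-\mu(x_{\ge k})\bigr)$. Apply Theorem~\ref{thm:value} to each term.
\end{proof}

\begin{theorem}\label{thm:peeladmiss}
The only strategy that dominates $\Speel$ is $\Speel$ itself. In particular, $\Speel$ is admissible.
\end{theorem}

\begin{proof}
Let $y_j=0$ and $y_\ell=1$ with $\ell>j$. Every set $\{k,\dots,n\}$ that contains the tail $j$ also contains the head $\ell$, so no $\Sbern^k$ picks $j$. Thus $\Speel$ is ordered, and Lemma~\ref{lem:ordered} applies.
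\end{proof}

\section{Conclusion}
The two guarantees of adaptive weighted averaging have separate causes. The gain over the benchmark comes from the random order of the scan. Admissibility comes from a pattern of zero weights, so it holds for every ordered strategy, and distributions with at most two values per coordinate suffice to certify it. It would be interesting to know whether an equally simple pattern gives admissibility when each item is observed several times.

\end{document}
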